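\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bx}{\mathbf x}
\newcommand{\bb}{\mathbf b}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\norm}[1]{\lVert#1\rVert}

\title{A short duality proof of the relative entropy bound\\ for anisotropic Langevin dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy guarantees for Langevin dynamics with anisotropic noise follow from a bound, due to Borovykh, Kantas, Parpas and Pavliotis, on the growth of the relative entropy between two diffusions with different drifts and covariances. The usual proofs of such bounds differentiate the entropy. They must then assume, or prove under further hypotheses, that integrating by parts against the ratio of the two densities leaves nothing at infinity. We give a proof that makes no calculation with this ratio. We solve one linear backward equation on a ball, complete a square to see that the exponential of the solution is a subsolution, and apply the variational formula for entropy. The complete argument takes about a page, and its only condition at infinity is that the processes do not explode. We also restore a factor $\frac12$ missing from the original statement, and show that the resulting bound can be attained when the covariances differ.
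\end{abstract}

\section{Introduction}
A trained model can reveal whether a given record was used to train it \citep{shokri}. One way to limit this risk is to show that the law of the trained parameters changes little, in relative entropy, when the record is removed. \citet{bkpp} carry this out for continuous-time models of noisy gradient descent. This note gives a simpler proof of their main theorem.

\subsection{Motivation}
Removing a record changes the gradient of the loss. When the noise comes from mini-batching, it also changes the covariance. The two training processes may then have mutually singular laws on path space, so their time marginals $p_t$ and $p'_t$ have to be compared directly. Theorem~2.2 of \citet{bkpp} does so through the inequality
\begin{equation}\label{eq:diff}
\frac{d}{dt}KL(p_t\|p'_t)\le \frac12\int p_t\,\norm{\Sigma^{-1/2}\Phi}^2\,d\bx ,
\end{equation}
where $\Sigma$ is the covariance of the first process and the field $\Phi$, defined in \eqref{eq:Phi}, measures the mismatch of the coefficients.

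Their proof differentiates under the integral sign and integrates by parts several times against $p_t/p'_t$ and its logarithm. The boundary terms are assumed to vanish. Decay of the densities does not by itself guarantee this, because $p'_t$ sits in a denominator. Thus both the algebra and the analytic difficulty come from the density ratio.

\subsection{Contribution}
We replace $\log(p_t/p'_t)$ by a \emph{bounded} test function, which solves a linear equation and vanishes outside a ball. The entropy is never differentiated, and neither is $p_t$. There is one integration by parts, against a compactly supported function. The proof gives the bound with the same constant, for general state-dependent covariances, and it needs no dissipativity, growth, moment or tail condition. Apart from It\^o's formula it uses two textbook facts, stated as (F1) and (F2) below.

\medskip\noindent
\textbf{Related work:} The argument of \citet{bkpp} adapts that of \citet{brs}. The latter prove the companion estimate, which is weighted by the second covariance and involves the score of the first density, under an integrability or Lyapunov condition; see also \citet[Sec.~1.2]{renwang}. The shortest calculation we know that leads to \eqref{eq:diff} writes the Fokker--Planck equations as continuity equations, as in \citet[Prop.~1]{boffi} and \citet[Lemma~2.21]{albergo}. For equal scalar covariances, rigorous versions of the entropy calculation appear in \citet[Lemma~3.1]{lacker} and \citet[Lemma~A.1]{schaeffer}. Section~\ref{sec:comparison} compares these approaches with ours.

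The ideas we combine are classical. Testing a forward equation against a solution of a backward equation is Holmgren's duality method. Passing between a linear equation and a problem with quadratic cost by an exponential is the logarithmic transformation of \citet{fleming}; in that language our test function is the payoff of one particular control. A related interpolation, using the logarithm of a backward solution, proves log-Harnack inequalities in \citet{rocknerwang}. What we add is the choice of linear problem and its localisation, which together make a complete proof of the bound short. We have not seen this argument elsewhere.

\medskip\noindent
\textbf{Notation and conventions:} We write $Hu$ for the Hessian of $u$ and $A:B=\mathrm{Tr}(A^TB)$. The divergence of a matrix field is taken row by row, matrix square roots are symmetric, and $y^+=\max(y,0)$. Subscripts $r,s,t$ on functions denote time. Integrals without a stated domain are over $\R^d$. For probability densities, $KL(p\|p')=\int p\log(p/p')\,d\bx\in[0,\infty]$.

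\section{The relative entropy bound by duality}\label{sec:theory}
Let $\bx_t$ and $\bx'_t$ solve the It\^o equations
\begin{equation}\label{eq:sde}
d\bx_t=\bb(\bx_t)\,dt+\Sigma^{1/2}(\bx_t)\,dW_t,\qquad
d\bx'_t=\bb'(\bx'_t)\,dt+\Sigma'^{1/2}(\bx'_t)\,dW'_t
\end{equation}
in $\R^d$, with generators $\cL=\bb\cdot\nabla+\frac12\Sigma:H$ and $\cL'=\bb'\cdot\nabla+\frac12\Sigma':H$. We keep only the following part of the setting of \citet{bkpp}, who work with positive classical solutions of the two Fokker--Planck equations.

\begin{assumption}\label{ass}
The coefficients are $C^1$, the matrix $\Sigma(\bx)$ is positive definite for every $\bx$, and neither process explodes. For $t>0$ the laws have densities $p_t$ and $p'_t$. On $(0,\infty)\times\R^d$, the function $p'$ is positive and $p',\nabla p'$ are continuous.
\end{assumption}

With $h=\bb-\frac12\nabla\cdot\Sigma$ and $h'=\bb'-\frac12\nabla\cdot\Sigma'$, define for $t>0$
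\begin{equation}\label{eq:Phi}
\Phi_t=\frac{(\Sigma'-\Sigma)\nabla p'_t}{2p'_t}-(h'-h)
=\bb-\bb'+\frac{\nabla\cdot\big((\Sigma'-\Sigma)p'_t\big)}{2p'_t}.
\end{equation}
Remark~\ref{rem:half} explains the factors $\frac12$. We abbreviate
\[
V_t=\tfrac12\norm{\Sigma^{-1/2}\Phi_t}^2,\qquad I(t)=\int p_tV_t\,d\bx,\qquad K(t)=KL(p_t\|p'_t),
\]
so that \eqref{eq:diff} reads $\frac{d}{dt}K\le I$. The two standard facts we need are these.

\begin{itemize}
\item[(F1)] \emph{The Donsker--Varadhan formula} \citep[Lemma~1.4.3]{dupuis}:
\[
KL(p\|p')=\sup_g\Big\{\int g\,p\,d\bx-\log\int e^{g}p'\,d\bx\Big\},
\]
where $g$ runs over bounded measurable functions. Nonnegative $g\in C_c(\R^d)$ give the same supremum. Indeed, adding a constant to $g$ does not change the bracket, and a bounded measurable $g\ge0$ is a bounded a.e.\ limit of such functions.

\item[(F2)] \emph{The linear Dirichlet problem} \citep[Ch.~3, Sec.~4]{friedman}. Let $B$ be an open ball on whose closure $\cL$ is uniformly elliptic with Lipschitz coefficients; under Assumption~\ref{ass} every ball qualifies. For smooth $U$ and $g\in C_c(B)$ there is $\varphi\in C([s,t]\times\bar B)\cap C^{1,2}([s,t)\times B)$ with
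\begin{equation}\label{eq:backward}
(\partial_r+\cL)\varphi=U\ \text{ in }[s,t)\times B,\qquad \varphi_t=g,\qquad \varphi=0\ \text{ on }[s,t]\times\partial B.
\end{equation}
\end{itemize}

All the algebra is in the next lemma. Its first part is a weak form of Lemma~2.1 of \citet{bkpp}, whose idea goes back to \citet{brs}.

\begin{lemma}\label{lem}
Let $r>0$ and $\cM_r=\cL-\Phi_r\cdot\nabla$. Then
\begin{enumerate}
\item[(i)] $\int p'_r\,\cL'u\,d\bx=\int p'_r\,\cM_ru\,d\bx$ for all $u\in C^2_c(\R^d)$;
\item[(ii)] $\cM_r e^{\varphi}\ge e^{\varphi}(\cL\varphi-V_r)$ wherever $\varphi$ is $C^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
One integration by parts gives
\[
\int p'_r(\cL-\cL')u\,d\bx
=\int\Big(p'_r(\bb-\bb')+\tfrac12\nabla\cdot\big((\Sigma'-\Sigma)p'_r\big)\Big)\cdot\nabla u\,d\bx
=\int p'_r\,\Phi_r\cdot\nabla u\,d\bx,
\]
which is (i). For (ii), the chain rule gives
\[
e^{-\varphi}\cM_re^{\varphi}
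=\cL\varphi+\tfrac12\norm{\Sigma^{1/2}\nabla\varphi}^2-\Phi_r\cdot\nabla\varphi
=\cL\varphi-V_r+\tfrac12\norm{\Sigma^{1/2}\nabla\varphi-\Sigma^{-1/2}\Phi_r}^2.\qedhere
\]
\end{proof}

We state the theorem in integrated form first, since that form does not presuppose that $K$ has a derivative.

\begin{theorem}\label{thm}
Under Assumption~\ref{ass}, for all $0<s<t$,
\begin{equation}\label{eq:int}
KL(p_t\|p'_t)\le KL(p_s\|p'_s)+\frac12\int_s^t\!\!\int p_r\,\norm{\Sigma^{-1/2}\Phi_r}^2\,d\bx\,dr .
\end{equation}
If the right side is finite, then $K$ is differentiable and \eqref{eq:diff} holds almost everywhere in $[s,t]$. Moreover, \eqref{eq:diff} holds at every time at which $K$ is differentiable and $I$ is continuous.
\end{theorem}

\begin{proof}
Fix a nonnegative $g\in C_c(\R^d)$ and a ball $B=\{\norm{\bx}<R\}$ containing its support. Since $V$ is continuous, there is a smooth $U$ with $V\le U\le V+1/R$ on $[s,t]\times\bar B$. Let $\varphi$ solve \eqref{eq:backward}, and extend it by zero outside $B$. We follow $\varphi$ along the first process and $e^{\varphi}$ along the second.

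\smallskip
\emph{The first process.} Let $\tau=\inf\{r\ge s:\bx_r\notin B\}$. As $\varphi$ and $U$ are bounded and continuous on $[s,t]\times\bar B$, It\^o's formula up to $t\wedge\tau$ gives
\begin{equation}\label{eq:first}
\E\big[g(\bx_t)\mathbf 1_{\tau>t}\big]
=\E\,\varphi_s(\bx_s)+\E\int_s^{t\wedge\tau}U_r(\bx_r)\,dr
\le\E\,\varphi_s(\bx_s)+\int_s^t\Big(I(r)+\frac1R\Big)dr .
\end{equation}

\emph{The second process.} By Lemma~\ref{lem}(ii), $(\partial_r+\cM_r)e^{\varphi}\ge e^{\varphi}(U-V)\ge0$ in $[s,t)\times B$. Let $\beta$ be smooth, convex and zero on a neighbourhood of $(-\infty,1]$, hence nondecreasing, and put $u=\beta(e^{\varphi})$. Since $\varphi$ is uniformly continuous and zero off $B$, all $u_r$ are supported in one compact subset of $B$. Thus $u\in C^{1,2}([s,t)\times\R^d)$, and in $B$
\[
(\partial_r+\cM_r)u=\beta'(e^{\varphi})\,(\partial_r+\cM_r)e^{\varphi}
+\tfrac12\beta''(e^{\varphi})\,\norm{\Sigma^{1/2}\nabla e^{\varphi}}^2\ge0 .
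\]
It\^o's formula and Lemma~\ref{lem}(i) now give, for $s<r<t$,
\[
\frac{d}{dr}\E\,u_r(\bx'_r)=\int p'_r(\partial_r+\cL')u\,d\bx=\int p'_r(\partial_r+\cM_r)u\,d\bx\ge0 .
\]
By continuity $\E\,u_s(\bx'_s)\le\E\,u_t(\bx'_t)$. Let $\beta(y)\to(y-1)^+$ uniformly. Using $(y-1)^+\ge y-1$ on the left and $g\ge0$ on the right, we obtain
\begin{equation}\label{eq:second}
\E\,e^{\varphi_s(\bx'_s)}\le\E\,e^{g(\bx'_t)} .
\end{equation}

\emph{Conclusion.} By (F1) at time $s$ and \eqref{eq:second},
\begin{equation}\label{eq:link}
\E\,\varphi_s(\bx_s)\le K(s)+\log\E\,e^{g(\bx'_t)} .
\end{equation}
Insert this in \eqref{eq:first} and let $R\to\infty$. Non-explosion gives $\mathbb P(\tau>t)\to1$, so
\[
\E\,g(\bx_t)-\log\E\,e^{g(\bx'_t)}\le K(s)+\int_s^tI(r)\,dr .
\]
The supremum over $g$ is \eqref{eq:int}, by (F1) at time $t$.

If the right side of \eqref{eq:int} is finite, then applying \eqref{eq:int} to subintervals shows that $r\mapsto K(r)-\int_s^rI$ is finite and nonincreasing on $[s,t]$. Lebesgue's differentiation theorem gives the second assertion. The third follows from \eqref{eq:int} by taking difference quotients.
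\end{proof}

The same proof reaches time zero without any control of $\Phi$ there. This gives Corollary~2.3 of \citet{bkpp}.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} hold, and let the processes start from a common probability density $p_0$, in the sense that $p_s\to p_0$ and $p'_s\to p_0$ as $s\downarrow0$, almost everywhere or in $L^1$. Then $K(t)\le\int_0^tI(r)\,dr$ for all $t>0$.
\end{corollary}
\begin{proof}
By Scheff\'e's lemma, $\norm{p_s-p'_s}_{L^1}\to0$. Since $U\ge0$, the maximum principle gives $\varphi\le\max g$. By Jensen's inequality and \eqref{eq:second}, we may therefore replace \eqref{eq:link} by
\[
\E\,\varphi_s(\bx_s)\le\log\int e^{\varphi_s}p_s\,d\bx
\le\log\Big(\E\,e^{g(\bx'_t)}+e^{\max g}\norm{p_s-p'_s}_{L^1}\Big).
\]
Insert this in \eqref{eq:first}, let $R\to\infty$ and then $s\downarrow0$, and take the supremum over $g$.
\end{proof}

\begin{remark}[Normalisation of $\Phi$]\label{rem:half}
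\citet{bkpp} print \eqref{eq:Phi} without the factors $\frac12$, that is, they use
\[
\widehat\Phi_t=\bb-\bb'+\nabla\cdot\big((\Sigma'-\Sigma)p'_t\big)/p'_t .
\]
The $\frac12$ of the generator is lost in the last display of the proof of their Lemma~2.1. The two fields agree when $\Sigma=\Sigma'$. Otherwise the correction is necessary: Appendix~\ref{app} shows that \eqref{eq:diff} with $\widehat\Phi$ can fail for the dynamics \eqref{eq:sde}. One could instead keep $\widehat\Phi$ and take the noise coefficients to be $(2\Sigma)^{1/2}$ and $(2\Sigma')^{1/2}$. Theorem~\ref{thm} covers that reading too, and then gives the printed inequality with $\frac14$ in place of $\frac12$.
\end{remark}

\subsection{Comparison with differentiating the entropy}\label{sec:comparison}
Theorem~\ref{thm} allows a null set of exceptional times in \eqref{eq:diff}. There are none under the additional hypotheses of \citet{bkpp}, namely that $K$ can be differentiated under the integral sign and that boundary terms vanish. To see this, put $F=\log(p_t/p'_t)$. Lemma~\ref{lem}(i) says that $\partial_tp'_t=\cM_t^*p'_t$. Under those hypotheses, Lemma~\ref{lem}(ii) and $p'_te^F=p_t$ give, at every $t$,
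\begin{equation}\label{eq:oneline}
\frac{d}{dt}K=\int\big(F\,\partial_tp_t-e^F\partial_tp'_t\big)\,d\bx
=\int\big(p_t\,\cL F-p'_t\,\cM_te^F\big)\,d\bx\le\int p_tV_t\,d\bx .
\end{equation}

The calculation with continuity equations is about as short as \eqref{eq:oneline}. It starts from the identity $\frac{d}{dt}K=\int p_t\nabla F\cdot(v-v')\,d\bx$, where $v$ and $v'$ are the two probability flow velocities, and here $v-v'=\Phi_t-\frac12\Sigma\nabla F$. We claim no gain over it as a formal calculation. The gain is in the complete proof. Both calculations test against the unbounded functions $F$ and $e^F$, and justifying this is a separate task. Already for equal scalar covariances, \citet{schaeffer} assume two-sided Gaussian bounds on both densities and polynomial growth of both scores, and then remove a cutoff. \citet{lacker} impose integrability conditions on the drifts.

In the proof of Theorem~\ref{thm} this task does not arise. Localising costs nothing along the second process, because a convex nondecreasing function of a subsolution is a subsolution. Along the first process it costs at most $\mathbb P(\tau\le t)\max g$. The argument also needs no change of measure. A proof by Girsanov's theorem would first have to construct a third diffusion with generator $\cM_r$ and marginals $p'_r$, for instance by the superposition principle \citep{trevisan}, whereas we use $\cM_r$ only as a differential operator.

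Differentiating the entropy does yield something that duality does not, namely the relative Fisher information term. That term is not part of \eqref{eq:diff}, but \citet{bkpp} use it later for their time-uniform bound in the isotropic case.

\section{From the bound to membership attacks}
Let the two processes in \eqref{eq:sde} describe training with and without a given record, from the same initial density. The advantage of an attacker who sees the parameters at time $t$ is at most $\mathrm{Adv}_t=\sup_A|\mathbb P(\bx_t\in A)-\mathbb P(\bx'_t\in A)|$. Pinsker's inequality and Corollary~\ref{cor} give
\[
\mathrm{Adv}_t\le\sqrt{K(t)/2}\le\frac12\Big(\int_0^t\E\,\norm{\Sigma^{-1/2}(\bx_r)\,\Phi_r(\bx_r)}^2\,dr\Big)^{1/2}.
\]
This is the guarantee of \citet[Sec.~3.1]{bkpp}. It can now be applied without checking the tails of the privacy loss $\log(p_t/p'_t)$.

\section{Conclusion}
The relative entropy bound between two diffusions follows from one integration by parts and one completed square, provided they are applied to the solution of a linear backward equation instead of the density ratio. With this choice every test function is bounded, and non-explosion is all that is needed at infinity.

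\appendix
\section{Auxiliary results for a Gaussian example}\label{app}
One example shows both that the factors $\frac12$ in \eqref{eq:Phi} are needed and that the constant in \eqref{eq:diff} is optimal. Take $d=1$, $p_0=\mathcal N(0,1)$ and
\[
\bb(x)=-2x,\quad\Sigma=3,\qquad \bb'(x)=-x,\quad\Sigma'=2 .
\]
Both drifts are smooth and dissipative. The second process is stationary, so $p'_t=\mathcal N(0,1)$. The first has $p_t=\mathcal N(0,a_t)$, where $\dot a_t=3-4a_t$ and hence $a_t=(3+e^{-4t})/4$. Therefore
\[
K(t)=\tfrac12(a_t-1-\log a_t),\qquad
\frac{d}{dt}K(t)=\frac{(1-a_t)(4a_t-3)}{2a_t}>0\quad\text{for }t>0 .
\]
The field of Remark~\ref{rem:half} is $\widehat\Phi_t(x)=-x+x=0$, so \eqref{eq:diff} with $\widehat\Phi$ fails at every $t>0$. The field \eqref{eq:Phi} is $\Phi_t(x)=-x/2$. It gives $I(t)=a_t/24$ and
\[
I(t)-\frac{d}{dt}K(t)=\frac{(7a_t-6)^2}{24\,a_t}\ge0 ,
\]
with equality at $t=\frac14\log\frac73$.

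\end{document}
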